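# A Short Proof of Safety and Almost Global Convergence for a Multicopter Avoiding One Slower Constant-Velocity Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, Fu and Cai proposed a saturated barrier controller that steers a multicopter to a fixed waypoint past a non-cooperative obstacle. Their main theorem concerns one obstacle that has constant velocity, is slower than the multicopter and, if static, lies far enough from the waypoint. For small barrier parameters, it states that every conflict-free start remains conflict-free and that almost every such start leads to the waypoint. In this paper, a short and self-contained proof of the full theorem is given. An integrating factor removes the repulsive term from the error equation and shows that the bearing from the obstacle to the multicopter has only two possible limits. One limit forces convergence to the waypoint, and the other occurs only on a set of measure zero. No invariance principle or stable manifold theorem is used.

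**Index Terms.** Multicopter, collision avoidance, artificial potential, integrating factor, almost global convergence.

## I. Introduction

### A. Background

A force field controller adds an attraction towards a waypoint to a repulsion from an obstacle [2]. Safety is usually a local question, decided near the obstacle. Convergence is harder, because the two forces may cancel, or a moving obstacle may push the vehicle ahead of it forever. For the controller of Quan, Fu and Cai, Theorem 1 of [1] states that such failures are exceptional when there is one slower obstacle of constant velocity. That theorem is the subject of this paper.

### B. Existing Proof Techniques

The relevant techniques fall into three groups.

- **Lyapunov Function Based Method.** For static obstacles, navigation functions give convergence from almost every start [3], [4]. The proof in [1], which is the only earlier proof of the theorem known to us, is also of Lyapunov type. It uses a line integral Lyapunov function, the invariant set theorem, a classification of equilibria and an eigenvalue lemma. For a moving obstacle, it adds a second Lyapunov function for the bearing angle.

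- **Boundary Condition Based Method.** Safety follows if the relative velocity points outwards on a circle around the obstacle. This standard argument appears in [1], [5], [6], and we use it too. It gives no information on convergence.

- **Invariant Manifold Based Method.** Stable manifold theorems show that few solutions approach a saddle [7], [8]. A recent version for non-autonomous discrete-time systems is given in [9]. These theorems construct invariant graphs, which is more than is needed here.

### C. Proposed Integrating Factor Method

The idea of studying the bearing is due to [1]. Our observation is that its limit can be found by direct integration. The repulsion is parallel to the relative position, and each saturation only multiplies a vector by a positive number. Hence a positive rescaling of the relative position removes the repulsive term and leaves the bearing unchanged. The velocity of the rescaled curve has a limiting direction, and the limit of the bearing depends only on whether this curve has finite or infinite length.

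To count the exceptional solutions, we compare two of them through an indefinite quadratic form. This is the classical cone argument [7, Sec. 6.2], [10], followed by the usual countable pull-back [8], [9]. Both steps are carried out in full.

### D. Contributions

The model, the controller and the theorem belong to [1]. The contribution is the proof, which has three features.

1. One argument finds the limit of the bearing for static and moving obstacles alike, after which convergence takes one inequality. This replaces both Lyapunov constructions, the invariant set theorem, the classification of equilibria and the eigenvalue lemma.
2. Safety follows from one explicit inequality, with no approximation terms.
3. The measure-zero claim is proved also when the obstacle's track misses the waypoint, a case in which the argument of [1] is incomplete (Remark 2).

## II. Problem Formulation

### A. Control Model

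The multicopter has position $\mathbf p\in\mathbb R^2$, velocity $\mathbf v$ and velocity command $\mathbf v_{\rm c}$, with

$$\dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf v}=-l(\mathbf v-\mathbf v_{\rm c}),\qquad l>0. \tag{1}$$

Commands are limited to the speed $v_{\rm m}>0$ by the Lipschitz map

$$\operatorname{sat}(\mathbf a)=\frac{v_{\rm m}\,\mathbf a}{\max(v_{\rm m},\|\mathbf a\|)},$$

which we also apply to scalars. The obstacle is a disc with radius $r_{\rm o}>0$, center $\mathbf p_{\rm o}$ and velocity $\mathbf w$. The filtered positions are

$$\boldsymbol\xi=\mathbf p+\mathbf v/l,\qquad \boldsymbol\xi_{\rm o}=\mathbf p_{\rm o}+\mathbf w/l .$$

By (1), $\dot{\boldsymbol\xi}=\mathbf v_{\rm c}$.

### B. Moving Obstacle Avoidance Control Problem

Let $r_{\rm s}>0$ be the safety radius and $r_{\rm a}>r_{\rm s}$ the avoidance radius. A *conflict* means $\|\boldsymbol\xi-\boldsymbol\xi_{\rm o}\|\le r_{\rm s}+r_{\rm o}$. The assumptions are those of [1].

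**Assumption 1.** The vector $\mathbf w$ is constant, $\|\mathbf w\|\le v_{\rm o}$, and the controller knows the obstacle's state.

**Assumption 2.** There is no conflict at $t=0$, and $\|\mathbf v(0)\|\le v_{\rm m}$.

**Assumption 3.** The waypoint $\mathbf p_{\rm wp}$ is fixed. When $\mathbf w=\mathbf 0$, it satisfies $\|\mathbf p_{\rm wp}-\mathbf p_{\rm o}\|\ge r_{\rm a}+r_{\rm o}$.

The task is to obtain $\mathbf p(t)\to\mathbf p_{\rm wp}$ without conflict, given that $v_{\rm m}>v_{\rm o}$.

## III. Preliminaries

### A. Barrier Function

Fix gains $k_1,k_2>0$, a number $\gamma>1$ and a cut-off radius $R$ such that

$$d\triangleq\gamma r_{\rm s}+r_{\rm o}<R\le r_{\rm a}+r_{\rm o}. \tag{2}$$

Let $\sigma(r)=1$ for $r\le d$, let $\sigma(r)=0$ for $r\ge R$, and let

$$\sigma(r)=\frac{(R-r)^2(2r+R-3d)}{(R-d)^3},\qquad d\le r\le R.$$

For $0<\epsilon_{\rm s}\le1$, put $\tau_2=1+(\sqrt2-1)\epsilon_{\rm s}$, $\tau_1=\tau_2-\epsilon_{\rm s}/\sqrt2$ and

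$$s(\tau)=\begin{cases}\tau, & 0\le\tau\le\tau_1,\\ 1-\epsilon_{\rm s}+\sqrt{\epsilon_{\rm s}^2-(\tau-\tau_2)^2}, & \tau_1\le\tau\le\tau_2,\\ 1, & \tau\ge\tau_2.\end{cases}$$

These are the two auxiliary functions of [1], with the cubic written in factored form. Both have Lipschitz derivatives. The function $\sigma$ is nonincreasing, and $s$ is concave with $s(0)=0$ and $s(\tau)\le\tau$. For $\epsilon>0$, the barrier and the strength of its repulsion are

$$V(r)=\frac{k_2\,\sigma(r)}{(1+\epsilon)r-d\,s(r/d)},\qquad b(r)=-V'(r),\qquad r>0. \tag{3}$$

The denominator is at least $\epsilon r$, so $b$ is locally Lipschitz. Also $b=0$ on $[R,\infty)$.

**Remark 1.** The barrier of [1] is the case $R=r_{\rm a}$, and $d<R$ is needed there for $\sigma$ to be defined. Thus (2) adds no hypothesis. It also allows $R=r_{\rm a}+r_{\rm o}$, for which avoidance begins when the avoidance disc touches the obstacle.

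### B. Shape of the Repulsion

**Lemma 1.** Suppose that $v_{\rm m}>v_{\rm o}$ and (2) holds. Put

$$\rho=d\tau_2,\qquad B=v_{\rm m}\frac{v_{\rm m}+v_{\rm o}}{v_{\rm m}-v_{\rm o}}.$$

For all sufficiently small $\epsilon,\epsilon_{\rm s}>0$, we have $\rho<R$, $b>B$ on $(0,\rho]$, and $b'<0$ on $(\rho,R)$. In particular, $b\ge0$.

*Proof.* By concavity, $s(\tau)/\tau$ is nonincreasing. Hence so is $rV(r)$, which gives $b(r)\ge V(r)/r$. For $r\le\rho$, it follows that

$$b(r)\ge\frac{V(\rho)}{\rho}=\frac{k_2\,\sigma(\rho)}{\rho\,((1+\epsilon)\rho-d)}.$$

As $(\epsilon,\epsilon_{\rm s})\to(0,0)$, we have $\rho\to d$, and this bound tends to infinity.

On $(\rho,R)$, the function $V$ is a positive constant times

$$(R-r)^2\left(2+\frac{R-3d+2c}{r-c}\right),\qquad c=\frac d{1+\epsilon}.$$

For small $\epsilon$, we have $R-3d+2c>0$. Both factors are then positive, with negative first derivatives and positive second derivatives. Therefore $V''>0$. $\square$

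## IV. Obstacle Avoidance Control

### A. Error Model and Controller

Define

$$\mathbf x=\boldsymbol\xi-\mathbf p_{\rm wp},\qquad \mathbf y=\boldsymbol\xi-\boldsymbol\xi_{\rm o},\qquad r=\|\mathbf y\|,\qquad \mathbf n=\mathbf y/r .$$

The errors $\mathbf x$ and $\mathbf y$ are written $\tilde{\boldsymbol\xi}_{\rm wp}$ and $\tilde{\boldsymbol\xi}_{\rm o}$ in [1]. We call $\mathbf n$ the *bearing*. The controller of [1] and the error equations are

$$\mathbf v_{\rm c}=\operatorname{sat}\big(b(r)\mathbf n-\operatorname{sat}(k_1\mathbf x)\big),\qquad \dot{\mathbf x}=\mathbf v_{\rm c},\qquad \dot{\mathbf y}=\mathbf v_{\rm c}-\mathbf w. \tag{4}$$

The argument of the outer saturation has norm at most $b+v_{\rm m}$, so

$$\mathbf v_{\rm c}=\kappa\,\big(b\,\mathbf n-\operatorname{sat}(k_1\mathbf x)\big),\qquad \frac{v_{\rm m}}{b+v_{\rm m}}\le\kappa\le1, \tag{5}$$

where $\kappa$ depends continuously on the state.

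The difference $\mathbf q(t)=\mathbf x-\mathbf y=\mathbf q(0)+t\mathbf w$ does not depend on the multicopter. Its direction tends to

$$\mathbf e=\begin{cases}\mathbf w/\|\mathbf w\|, & \mathbf w\ne\mathbf 0,\\ \mathbf q/\|\mathbf q\|, & \mathbf w=\mathbf 0.\end{cases}$$

In the first case $\|\mathbf q\|\to\infty$. In the second case $\|\mathbf q\|\ge R$, by Assumption 3 and (2).

### B. Stability Analysis

Three lemmas lead to the theorem. In each of them, Assumptions 1–3 and (2) hold, $v_{\rm m}>v_{\rm o}$, and $\epsilon,\epsilon_{\rm s}$ are as in Lemma 1. The waypoint and the obstacle's motion are fixed.

**Lemma 2.** Every solution of (4) exists for all $t\ge0$ and satisfies $r(t)>r_{\rm s}+r_{\rm o}$. Along it, $b\le M$ and $\kappa\ge\kappa_0$ for some constants $M,\kappa_0>0$.

**Lemma 3.** Along every solution, either $\mathbf n\to-\mathbf e$ or $\mathbf n\to\mathbf e$. If $\mathbf w=\mathbf 0$, the second case requires $\mathbf n(0)=\mathbf e$.

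**Lemma 4.** The initial errors $\mathbf x(0)$ for which $\mathbf n\to\mathbf e$ form a set of Lebesgue measure zero.

The three proofs are in the Appendix.

**Theorem 1** ([1, Theorem 1]). Suppose that Assumptions 1–3 and (2) hold and that $v_{\rm m}>v_{\rm o}$. For all sufficiently small $\epsilon,\epsilon_{\rm s}>0$, the multicopter (1) with the controller (4) has the following properties.

(i) Every solution satisfies $\|\boldsymbol\xi(t)-\boldsymbol\xi_{\rm o}(t)\|>r_{\rm s}+r_{\rm o}$ for all $t\ge0$.

(ii) For each waypoint and each obstacle motion, $\mathbf p(t)\to\mathbf p_{\rm wp}$ for almost every $\mathbf x(0)$ allowed by Assumption 2.

How small $\epsilon$ and $\epsilon_{\rm s}$ must be depends only on $k_2,d,R,v_{\rm m},v_{\rm o}$.

*Proof.* Choose $\epsilon,\epsilon_{\rm s}$ by Lemma 1. Part (i) is Lemma 2. For part (ii), Lemmas 3 and 4 allow us to assume $\mathbf n\to-\mathbf e$.

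We have $\mathbf n^{\rm T}\mathbf x=r+\mathbf n^{\rm T}\mathbf q$, and $b(r)=0$ unless $r<R$. Hence (5) gives

$$\frac12\frac{\rm d}{{\rm d}t}\|\mathbf x\|^2\le M\max\big(0,\,R+\mathbf n^{\rm T}\mathbf q\big)-\kappa_0\min\big(k_1\|\mathbf x\|^2,\,v_{\rm m}\|\mathbf x\|\big).$$

The first term on the right tends to zero. Indeed, $\mathbf n^{\rm T}\mathbf q$ tends to $-\infty$ for a moving obstacle, and to $-\|\mathbf q\|\le-R$ for a static one. So, for each $\eta>0$ and all large $t$, the right side is below a negative constant whenever $\|\mathbf x\|\ge\eta$. Thus $\mathbf x$ eventually enters the disc of radius $\eta$ and stays there, which proves $\mathbf x\to\mathbf 0$.

Finally, $\tilde{\mathbf p}=\mathbf p-\mathbf p_{\rm wp}$ satisfies $\dot{\tilde{\mathbf p}}=-l\tilde{\mathbf p}+l\mathbf x$. Therefore $\tilde{\mathbf p}\to\mathbf 0$. $\square$

**Remark 2.** The proof of [1, Lemma 3] treats the ray $\mathbf n=\mathbf e$ as an unstable equilibrium of the bearing and discards it because it is one-dimensional. Suppose, however, that the obstacle moves along a line that misses the waypoint. Then the component $q_2$ of $\mathbf q$ normal to $\mathbf e$ is a nonzero constant. By (6) below, the normal velocity on the ray is $-\alpha q_2\ne0$, so the ray is not invariant. By (9), a solution with $\mathbf n\to\mathbf e$ never meets the ray at all. Its zero area therefore does not settle the question. This is the reason for the two steps in the proof of Lemma 4.

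**Remark 3.** A footnote to [1, Theorem 1] adds that the waypoint is stable and that other equilibria are unstable. This also follows. For $R=r_{\rm a}$, we have $\dot{\mathbf x}=-k_1\mathbf x$ near $\mathbf x=\mathbf 0$, at all times if the obstacle is static and at all large times if it moves. Any other conflict-free equilibrium is unstable, since by (ii) there are arbitrarily close starts that lead to the waypoint.

**Remark 4.** "Almost every" cannot be replaced by "every". If $\mathbf q(0)$ and $\mathbf y(0)$ are positive multiples of $\mathbf e$, the errors stay on that line and $\mathbf y$ never vanishes. Then $\|\mathbf x(t)\|\ge\|\mathbf q(0)\|$ for all $t$.

## V. Conclusions

The safety and almost global convergence theorem of [1], for one slower obstacle of constant velocity, has been proved under its original assumptions by elementary means. The main step is an integrating factor, which leaves two possible limits for the bearing. Convergence in the presence of several obstacles, or of a maneuvering one, is not addressed.

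## VI. Appendix

### A. Proof of Lemma 2

Whenever $r\le\rho$, Lemma 1 gives $b>B\ge v_{\rm m}$, and (5) gives

$$\dot r=\mathbf n^{\rm T}(\mathbf v_{\rm c}-\mathbf w)\ge v_{\rm m}\frac{b-v_{\rm m}}{b+v_{\rm m}}-v_{\rm o}>0 .$$

Hence $r(t)\ge\min(r(0),\rho)>r_{\rm s}+r_{\rm o}$. The vector field is bounded and locally Lipschitz for $\mathbf y\ne\mathbf 0$, so the solution is unique and exists for all $t\ge0$. Take $M$ to be the maximum of $b$ on $[r_{\rm s}+r_{\rm o},R]$, and take $\kappa_0=v_{\rm m}/(M+v_{\rm m})$. $\square$

### B. Proof of Lemma 3

**Step 1. Linear form of the error equation.** Along the solution, (5) reads $\mathbf v_{\rm c}=\beta\mathbf y-\alpha\mathbf x$. Here $\beta=\kappa b/r$ and $\alpha=\kappa\min(k_1,v_{\rm m}/\|\mathbf x\|)>0$ are continuous functions of $t$. Since $\mathbf x=\mathbf y+\mathbf q$,

$$\dot{\mathbf y}=(\beta-\alpha)\mathbf y-\mathbf u,\qquad \mathbf u\triangleq\alpha\mathbf q+\mathbf w . \tag{6}$$

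The direction of $\mathbf u$ tends to $\mathbf e$, because that of $\mathbf q$ does and $\mathbf w=\|\mathbf w\|\mathbf e$.

Moreover, $\|\mathbf u\|$ has a positive lower bound for large $t$. If $\mathbf w\ne\mathbf 0$, then $\mathbf e^{\rm T}\mathbf u\ge\|\mathbf w\|$ as soon as $\mathbf e^{\rm T}\mathbf q\ge0$. If $\mathbf w=\mathbf 0$, then $\|\mathbf x\|$ decreases whenever it exceeds $\|\mathbf q\|+R$, since $b=0$ there. So $\mathbf x$ is bounded and $\alpha$ is bounded away from zero. As $r$ grows at most linearly, in both cases

$$\int_0^\infty\frac{\|\mathbf u\|}{r}\,{\rm d}t=\infty . \tag{7}$$

**Step 2. Integrating factor.** Put $\mu(t)=\exp\int_0^t(\alpha-\beta)$ and $\mathbf z=\mu\mathbf y$. Then $\mathbf z$ has direction $\mathbf n$, and

$$\dot{\mathbf z}=-\mu\mathbf u=-(\mathbf e+o(1))\,\|\dot{\mathbf z}\|,\qquad \|\dot{\mathbf z}\|=\|\mathbf z\|\,\frac{\|\mathbf u\|}{r}. \tag{8}$$

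If $\int_0^\infty\|\dot{\mathbf z}\|=\infty$, integration gives $\mathbf z(t)=-(\mathbf e+o(1))\int_0^t\|\dot{\mathbf z}\|$. Hence $\mathbf n\to-\mathbf e$.

Otherwise $\mathbf z$ has a limit. By (7) and the second identity in (8), this limit is zero. Hence

$$\mathbf z(t)=\int_t^\infty\mu\mathbf u=(\mathbf e+o(1))\int_t^\infty\|\dot{\mathbf z}\|, \tag{9}$$

and $\mathbf n\to\mathbf e$. When $\mathbf w=\mathbf 0$, the vector $\mathbf u$ is always a positive multiple of $\mathbf e$, so (9) gives $\mathbf n(0)=\mathbf e$. $\square$

### C. Proof of Lemma 4

Since $\mathbf x(0)=\mathbf y(0)+\mathbf q(0)$, it suffices to consider $\mathbf y(0)$. If $\mathbf w=\mathbf 0$, Lemma 3 confines it to a ray. Suppose from now on that $\mathbf w\ne\mathbf 0$.

**Step 1. All solutions with $\mathbf n\to\mathbf e$ have the same limit of $\mathbf y$.** Along such a solution, $\mathbf x=r\mathbf n+\mathbf q$ tends to infinity with limiting direction $\mathbf e$. Thus $\operatorname{sat}(k_1\mathbf x)=v_{\rm m}\mathbf n+o(1)$, and (4) gives

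$$\dot r=g(r)+o(1),\qquad g(r)\triangleq\operatorname{sat}\big(b(r)-v_{\rm m}\big)-\|\mathbf w\| .$$

Since $0<v_{\rm m}+\|\mathbf w\|\le B$, Lemma 1 gives a unique $r_*$ with $b(r_*)=v_{\rm m}+\|\mathbf w\|$, and $r_*\in(\rho,R)$. Since $\|\mathbf w\|<v_{\rm m}$, the continuous function $g$ has the sign of $r_*-r$. It is constant for $r\ge R$. Consequently, outside any given neighborhood of $r_*$, the distance $r$ eventually moves towards $r_*$ at a speed bounded away from zero. Hence $r\to r_*$ and $\mathbf y\to r_*\mathbf e$.

**Step 2. Comparison of two such solutions.** Use orthonormal coordinates with first axis $\mathbf e$. Substituting $\mathbf x=\mathbf y+\mathbf q(t)$, write (4) as $\dot{\mathbf y}=\mathbf F(t,\mathbf y)$.

Let $(t,\mathbf y)\to(\infty,r_*\mathbf e)$. The attraction $\operatorname{sat}(k_1\mathbf x)=v_{\rm m}\mathbf x/\|\mathbf x\|$ tends to $v_{\rm m}\mathbf e$, and its Jacobian has norm $v_{\rm m}/\|\mathbf x\|\to0$. The argument of the outer saturation tends to $\mathbf w$, so that saturation becomes inactive. Therefore

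$$\frac{\partial\mathbf F}{\partial\mathbf y}\to\mathbf A=\operatorname{diag}\big(b'(r_*),\ b(r_*)/r_*\big).$$

With $\mathbf J=\operatorname{diag}(-1,1)$, the matrix $\mathbf J\mathbf A$ is positive definite by Lemma 1. So there are a time $T\ge0$ and an open disc $U$ centered at $r_*\mathbf e$ such that the symmetric part of $\mathbf J\,\partial\mathbf F/\partial\mathbf y$ is positive definite on $[T,\infty)\times U$.

For an integer $N\ge T$, consider the solutions that tend to $r_*\mathbf e$ and lie in $U$ for all $t\ge N$. Let $E_N$ be the set of their values at time $N$. For two of them, $\mathbf y$ and $\mathbf y+\boldsymbol\delta$, and for $t\ge N$,

$$\frac{\rm d}{{\rm d}t}\big(\delta_2^2-\delta_1^2\big)=2\int_0^1\boldsymbol\delta^{\rm T}\mathbf J\,\frac{\partial\mathbf F}{\partial\mathbf y}(t,\mathbf y+\lambda\boldsymbol\delta)\,\boldsymbol\delta\,{\rm d}\lambda\ge0 .$$

Since $\boldsymbol\delta\to\mathbf 0$, it follows that $|\delta_2(N)|\le|\delta_1(N)|$. Thus $E_N$ is the graph of a Lipschitz function on a subset of the first axis, and it has measure zero.

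The vector field is locally Lipschitz, so the backward solution map $\mathbf y(N)\mapsto\mathbf y(0)$ is locally Lipschitz on its open domain. It therefore sends $E_N$ to a set of measure zero. By Step 1, these countably many images contain every $\mathbf y(0)$ for which $\mathbf n\to\mathbf e$. $\square$

## References

[1] Q. Quan, R. Fu and K.-Y. Cai, "Practical control for multicopters to avoid non-cooperative moving obstacles," arXiv:2101.02889, 2021. Statement numbers and comments refer to this version.

[2] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *International Journal of Robotics Research*, vol. 5, no. 1, pp. 90–98, 1986.

[3] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, no. 4, pp. 412–442, 1990.

[4] S. Paternain, D. E. Koditschek and A. Ribeiro, "Navigation functions for convex potentials in a space with convex obstacles," arXiv:1605.00638, 2016.

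[5] Q. Quan, R. Fu and K.-Y. Cai, "How far two UAVs should be subject to communication uncertainties," arXiv:2110.09391, 2021.

[6] M. Braquet and E. Bakolas, "Vector field-based collision avoidance for moving obstacles with time-varying elliptical shape," arXiv:2207.01747, 2022.

[7] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[9] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[10] J. Lewowicz, "Lyapunov functions and topological stability," *Journal of Differential Equations*, vol. 38, no. 2, pp. 192–209, 1980.
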